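\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{frontmatter}
\title{Exact bounds on escape rates in driven single-barrier potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Escape under a time-dependent force is commonly described by a discrete
model that decays at each moment with the rate of the frozen potential. We
determine the sign of the error of this model and bound its size. The
setting is one-dimensional overdamped motion with additive white noise, a
bounded uniform force and an absorbing threshold, in a potential that is
convex up to some point and concave beyond it. For a system prepared at the
lowest force, the survival probability is never smaller than the discrete
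model predicts, for every noise strength and every protocol. The logarithm
of the ratio has an explicit bound that does not depend on the speed of the
driving. For periodic driving the averaged frozen rate therefore bounds the
Floquet escape rate from above. On a bounded interval our bound on the
defect per period is optimal. The shape condition is also sharp: any force
field that violates it can be stretched so that, for suitable noise and
driving, the true rate exceeds the averaged one by an arbitrary factor.
\end{abstract}
\end{frontmatter}

\section{Introduction}

The first-passage statistics of a diffusion under a time-dependent force are
not known in closed form, even for a parabolic potential. In applications the
diffusion is therefore replaced by a single state that decays with a
time-dependent rate. This is done for stochastic resonance~\cite{MW}, for the
rupture of molecular bonds~\cite{SS,DHS}, for fluctuating
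barriers~\cite{DG,BA} and for integrate-and-fire neurons~\cite{STH}. The
underlying Langevin equation is
\begin{equation}\label{langevin}
 \dot x(t)=b(x(t))+f(t)+\sqrt{2D}\,\xi(t),\qquad b=-U',
\end{equation}
with a smooth potential $U$, Gaussian white noise $\xi$ and $D>0$. The force
$f$ is right-continuous with left limits and takes values in a bounded
interval $[c_-,c_+]$. The process ends at the time $\tau$ at which it reaches
the threshold $a$. On the left it is confined either by a reflecting wall at
$l<a$, or, if $l=-\infty$, by the condition $b(x)\to+\infty$ as
$x\to-\infty$. The density of surviving trajectories obeys
\begin{equation}\label{fp}
 \partial_t\rho=-\partial_x\bigl((b+f)\rho\bigr)+D\,\partial_x^2\rho,
 \qquad \rho(a,t)=0,
\end{equation}
with zero flux at $l$. Its integral is the survival probability
$P(t)=\Pr(\tau>t)$. Let $\kappa(c)$ be the exact asymptotic decay rate under
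the constant force $c$. The discrete model is the approximation
\begin{equation}\label{model}
 P(t)\approx e^{-\Lambda(t)},\qquad
 \Lambda(t)=\int_0^t\kappa(f(s))\,ds .
\end{equation}

Schindler, Talkner and H\"anggi~\cite{STH} derived (\ref{model}) for the leaky
integrate-and-fire model, assuming a high barrier and slow driving; see
also~\cite{TL}. Numerically they found it useful well outside this regime.
Large errors of the instantaneous rate mostly cancelled in the time integral.
Nonadiabatic rate theories~\cite{SDG,LRH} rely on weak-noise expansions. A
rigorous weak-noise justification of the averaged rate was given by
Berglund~\cite{Ber} for oscillating double wells, at frequencies that are
exponentially small in $1/D$. Inequalities valid at every noise strength are
known when the time dependence lies in a killing term~\cite{LLPZ} or in the
domain of the heat equation~\cite{All}. In those problems the principal
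eigenvalue increases with the frequency, so that the frozen average is a
\emph{lower} bound. They do not cover a time-dependent drift.

Our aim is to control (\ref{model}) without any small parameter. We assume
only that the potential has a single barrier, in the following sense:
\begin{itemize}
\item[(S)] There is $x_*\in[l,a]$ such that $U$ is convex to the left of
$x_*$ and concave to the right of $x_*$.
\end{itemize}
Equivalently, each tilted potential $U_c(x)=U(x)-cx$ has positive slope on at
most one interval. Examples are the leaky, quadratic and exponential
integrate-and-fire models, the cubic and Morse potentials, a linear barrier,
and the quartic potential $x^4/4-x^2/2$ with $a\le1/\sqrt3$.

For a system prepared in the quasi-stationary state of the force $c_-$ we
prove that
\[
 0\le \log P(t)+\Lambda(t)\le
 \Theta(f(0))+\bigl(\text{total rise of }\Theta\circ f\text{ on }[0,t]\bigr),
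\]
where $\Theta$ is a nondecreasing function given by the frozen eigenfunctions
(Theorem~\ref{main}). Thus no protocol, however it is tuned to the internal
time scales, produces more escape than the discrete model predicts. Moreover,
each pulse of the force contributes a bounded error, whatever its shape and
duration. A start at a fixed point changes $\log P$ by a bounded amount.

Section~\ref{s2} proves these bounds. Section~\ref{s3} draws the consequences
for the Floquet rate and for resonant activation. Section~\ref{s4} estimates
the error at weak noise and shows in which sense (S) is necessary. Throughout,
$\kappa(c)$ is the exact frozen eigenvalue. Replacing it by a closed
expression, as in~\cite{STH}, is a separate and purely static approximation.

\section{Comparison with the discrete model}\label{s2}

In this section (S) is assumed. We take $l$ finite until the last step of the
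proof of Theorem~\ref{main}, and write $\ip gh=\int_l^a gh\,dx$.

The frozen backward operator is $L_c^+=D\partial_x^2+(b+c)\partial_x$. Its
principal eigenfunction $\varphi_c$ is positive on $[l,a)$ and satisfies
\begin{equation}\label{eig}
 L_c^+\varphi_c=-\kappa(c)\varphi_c,\qquad \varphi_c'(l)=\varphi_c(a)=0 .
\end{equation}
The forward eigenfunction $\psi_c\propto\varphi_ce^{-U_c/D}$, normalized to
have integral one, is the quasi-stationary density. The subscripts $\pm$ stand
for $c_\pm$. The Rayleigh principle and first-order perturbation theory give
\begin{equation}\label{ray}
 \kappa(c)=\min_{\phi(a)=0}
 \frac{D\int\phi'^2e^{-U_c/D}\,dx}{\int\phi^2e^{-U_c/D}\,dx},
 \qquad
 \kappa'(c)=\frac{\ip{\psi_c}{-\varphi_c'}}{\ip{\psi_c}{\varphi_c}} .
\end{equation}
We put
\[
 v_c(x)=\int_l^x\psi_c\,dy,\qquad
 w_c=-\frac{\varphi_c'}{\varphi_c},\qquad p_c=\frac{\psi_c}{v_c}.
\]
Equation (\ref{eig}) reads
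$D(e^{-U_c/D}\varphi_c')'=-\kappa(c)e^{-U_c/D}\varphi_c$. Integrating it from
$l$ to $x$ yields
\begin{equation}\label{pw}
 p_c\,w_c=\kappa(c)/D\qquad\text{on }(l,a).
\end{equation}
In particular $w_c>0$ on $(l,a)$ and $\kappa'(c)>0$. The shape of the
potential enters through the following lemma.

\begin{lemma}\label{logc}
For every $c$ we have $w_c'>0$ and $p_c'<0$ on $(l,a)$.
\end{lemma}

\begin{proof}
We omit the index $c$. By (\ref{eig}), $Dw'=Dw^2-(b+c)w+\kappa$.
Differentiating this equation, we find that $Z=\varphi^2e^{-U_c/D}w'$ obeys
\[
 DZ'=U''\,w\,\varphi^2e^{-U_c/D}.
\]
By (S), $Z$ is first nondecreasing and then nonincreasing. It is positive at
$l$, where $w'=\kappa/D$. It is also positive at $a$, because
$\varphi^2w'=\varphi'^2-\varphi\varphi''\to\varphi'(a)^2>0$. Hence $Z>0$
throughout. The claim for $p$ follows from (\ref{pw}).
\end{proof}

We next show that the frozen eigenfunctions confine the time-dependent
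solutions.

\begin{lemma}\label{back}
Let $f$ be a step function and let $\phi\ge0$ be bounded and nonincreasing.
For $s\le t$ put $S(x,s)=\E[\phi(x(t));\,\tau>t\mid x(s)=x]$. Then
$S(\cdot,s)$ is nonincreasing, and the following statements hold.
\begin{itemize}
\item[(i)] If $f\le c$ and $\phi/\varphi_c$ is nondecreasing, so is
$S(\cdot,s)/\varphi_c$.
\item[(ii)] If $f\ge c$ and $\phi/\varphi_c$ is nonincreasing, so is
$S(\cdot,s)/\varphi_c$.
\item[(iii)] If $c<c'$, then $\varphi_c/\varphi_{c'}$ is nondecreasing.
\end{itemize}
\end{lemma}

\begin{proof}
Solutions of (\ref{langevin}) with the same noise stay ordered, which gives
the first claim. Since
$L^+_{f}\varphi_c=[(c-f)w_c-\kappa(c)]\varphi_c$, the Doob transform by
$\varphi_c$ gives
\begin{equation}\label{doob}
 \frac{S(x,s)}{\varphi_c(x)}
 =\E\Bigl[\frac{\phi}{\varphi_c}(y(t))\,
 \exp\int_s^t\bigl[(c-f(r))\,w_c(y(r))-\kappa(c)\bigr]dr\Bigr].
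\end{equation}
Here $y$ starts from $y(s)=x$, is reflected at $l$, and has drift $b+f-2Dw_c$
and the same noise strength. To justify (\ref{doob}), apply Girsanov's theorem
up to the hitting time of $a-1/k$ and let $k\to\infty$ by monotone
convergence. The process $y$ never reaches $a$, because
$w_c=(a-x)^{-1}+O(1)$ produces the repulsion of a three-dimensional Bessel
process.

Paths $y$ with the same noise are ordered like their starting points, and
$w_c$ increases by Lemma~\ref{logc}. Hence (\ref{doob}) implies (i) and (ii).
For (iii), apply (i) with reference force $c'$, $f\equiv c$ and $\phi=1$. As
$t\to\infty$, $e^{\kappa(c)t}S(\cdot,0)$ converges to a positive multiple of
$\varphi_c$.
\end{proof}

For continuous densities that are positive on $(l,a)$, not necessarily
normalized, we write
\[
 \rho_1\preceq\rho_2\quad\text{if}\quad
 \int_l^x\rho_1\,dy\Big/\!\int_l^x\rho_2\,dy\ \text{ is nonincreasing in }x .
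\]
This is the reversed hazard rate order~\cite{ShSh}.

\begin{lemma}\label{forw}
If $c<c'$, then $\psi_c\preceq\psi_{c'}$. If $f$ is a step function with
$c_-\le f\le c$ and $\rho(\cdot,0)=\psi_-$, then
$\psi_-\preceq\rho(\cdot,t)\preceq\psi_c$ for all $t$.
\end{lemma}

\begin{proof}
We use Siegmund's duality~\cite{Sie}. By (\ref{fp}), the function
$v(x,t)=\int_l^x\rho\,dy$ satisfies
\[
 \partial_tv=D\partial_x^2v-(b+f)\partial_xv,\qquad
 v(l,t)=0,\quad\partial_xv(a,t)=0 .
\]
Therefore $v(l+a-x,t-s)$ solves the backward equation for the drift
$b(l+a-x)$ and the force $f(t-s)$, with reflection at $l$ and absorption at
$a$. The mirrored drift again satisfies (S), and its principal eigenfunctions
are $v_c(l+a-x)$. Part (iii) of Lemma~\ref{back} for the mirrored problem is
the first claim. Parts (i) and (ii) then give the second.
\end{proof}

An additional force applied at time $s$ lowers $\log P$ at the rate
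$\ip{\rho}{-S'}/\ip\rho S$ per unit force. The central step is that, among all
pairs allowed by Lemmas~\ref{back} and~\ref{forw} for $f\le c$, this response
is largest for the frozen pair.

\begin{lemma}\label{key}
Let $\rho\preceq\psi_c$. Let $S\in C^1[l,a]$ be positive on $[l,a)$ and
nonincreasing, with $S(a)=0$ and with $S/\varphi_c$ nondecreasing. Then
\begin{equation}\label{resp}
 \ip{\rho}{-S'}\le\kappa'(c)\,\ip\rho S .
\end{equation}
\end{lemma}

\begin{proof}
We omit the index $c$ and put $J=\kappa'(c)$. Define a multiplier $\alpha$ on
$(l,a)$ by the first of the equations
\begin{equation}\label{alpha}
 J\alpha\,\varphi v=\int_l^x\varphi v\,w\,(p-J)\,dy,\qquad
 J(1-\alpha)\,\varphi v=\int_l^x\varphi v\,p\,(J-w)\,dy .
\end{equation}
The second follows from the first and $(\varphi v)'=\varphi v(p-w)$.

At $x=a$ the second integral vanishes by (\ref{ray}). The first then vanishes
too, since their sum is $J\varphi(a)v(a)=0$. By Lemma~\ref{logc} each
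integrand changes sign once, from positive to negative. Hence $0<\alpha<1$.
The first integrand is $O(x-l)$ near $l$, the second is $O(a-x)$ near $a$, and
$\varphi v$ has simple zeros at both ends. Consequently $\alpha(l+)=0$ and
$\alpha(a-)=1$. Differentiation of (\ref{alpha}) gives
\begin{equation}\label{ode}
 \alpha'+\alpha p+(1-\alpha)w=pw/J .
\end{equation}

We claim that $\alpha'\ge0$. By (\ref{pw}) the right side of (\ref{ode}) is
constant and $p'=-pw'/w$. Differentiating once more, we obtain
\begin{equation}\label{ode2}
 (\varphi v\,\alpha')'=\varphi v\,\frac{w'}{w}\,(p+w)\,(\alpha-\alpha_0),
 \qquad \alpha_0=\frac{w}{p+w}.
\end{equation}
The function $\alpha_0$ is increasing. Suppose that $\alpha'(x_1)<0$.

If $\alpha(x_1)\le\alpha_0(x_1)$, move to the right from $x_1$. As long as
$\alpha'<0$ we have $\alpha<\alpha_0$, so $\varphi v\alpha'$ decreases by
(\ref{ode2}) and cannot return to zero. Thus $\alpha$ decreases on $[x_1,a)$,
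which contradicts $\alpha(a-)=1$.

If $\alpha(x_1)>\alpha_0(x_1)$, move to the left. As long as $\alpha'<0$ we
have $\alpha>\alpha_0$, so $\varphi v\alpha'$ stays below its negative value
at $x_1$. Thus $\alpha$ decreases on $(l,x_1]$, which contradicts
$\alpha(l+)=0$. The claim is proved.

Now fix $x$ and consider
\[
 Q(\tilde p,\tilde w)=\alpha'+\alpha\tilde p+(1-\alpha)\tilde w
 -\tilde p\tilde w/J
 \qquad\text{on }[0,p]\times[0,w].
\]
It vanishes at the corner $(p,w)$ by (\ref{ode}). It is nonnegative at the
other three corners, because $\alpha'\ge0$ and $0<\alpha<1$. Since $Q$ is
affine in each variable, $Q\ge0$ on the rectangle.

Put $R(x)=\int_l^x\rho\,dy$. The hypotheses say that $(\rho/R,\,-S'/S)$ lies
in the rectangle. Multiplying $Q\ge0$ by $RS$ gives
\[
 (\alpha RS)'-RS'+\rho S'/J\ge0 .
\]
We integrate over $(l,a)$. The first term contributes nothing, as
$R(l)=S(a)=0$. The second contributes $\ip\rho S$. This proves (\ref{resp}).
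\end{proof}

Two standard facts remain to be recorded. The first is a property of the
order $\preceq$; compare~\cite{ShSh}.

\begin{lemma}\label{ratio}
Let $\rho_1\preceq\rho_2$. Let $\phi\in C^1[l,a]$ be positive on $[l,a)$ and
nonincreasing, and let $h$ be nondecreasing with $\phi h$ bounded. Then
\[
 \frac{\ip{\rho_1}{\phi h}}{\ip{\rho_1}{\phi}}\le
 \frac{\ip{\rho_2}{\phi h}}{\ip{\rho_2}{\phi}} .
\]
For nonincreasing $h$ the inequality is reversed.
\end{lemma}

\begin{proof}
Put $R_i=\int_l^x\rho_i$ and
$G_i=\int_l^x\phi\rho_i=\phi R_i+\int_l^x(-\phi')R_i$. Since $R_1/R_2$ is
nonincreasing,
\[
 G_1/G_2\ge R_1/R_2\ge\rho_1/\rho_2=G_1'/G_2' .
\]
Hence $G_1/G_2$ is nonincreasing and $G_1(x)/G_1(a)\ge G_2(x)/G_2(a)$. This
ordering of distribution functions gives the claim.
\end{proof}

\begin{lemma}\label{cont}
Let $f_k$ be uniformly bounded forces with $\int_0^sf_k\to\int_0^sf$ uniformly
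in $s\le t$. Then the survival probabilities at time $t$ converge, for every
initial distribution. This also holds for $l=-\infty$ and without
\textup{(S)}.
\end{lemma}

\begin{proof}
Extend $b$ beyond $a$ as a Lipschitz function and use the same noise for all
$k$. The paths are uniformly bounded, by comparison with constant forces. They
converge uniformly by Gronwall's inequality and the Lipschitz continuity of
the reflection map. The event $\max_{s\le t}x(s)=a$ has probability zero by
Girsanov's theorem.
\end{proof}

The error of the discrete model will be measured by the function
\begin{equation}\label{theta}
 \Theta(c)=\log\frac{\ip{\psi_-}{\varphi_c}}{\ip{\psi_+}{\varphi_c}},
 \qquad c_-\le c\le c_+,
\end{equation}
and by its total rise along the protocol,
\[
 V(t)=\sup_{0=t_0<\dots<t_m=t}\ \sum_{k=1}^m
 \bigl[\Theta(f(t_k))-\Theta(f(t_{k-1}))\bigr]_+ .
\]
From now on $P(t)$ refers to the initial density $\psi_-$, and $P_{x_0}(t)$ to
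a start at $x_0$.

\begin{theorem}\label{main}
Assume \textup{(S)}, with $l$ finite or $l=-\infty$. Then $\Theta$ is
nonnegative and nondecreasing. For every $D>0$, every force $f$ with values in
$[c_-,c_+]$ and every $t\ge0$,
\begin{equation}\label{bounds}
 e^{-\Lambda(t)}\le P(t)\le e^{-\Lambda(t)}\,e^{\Theta(f(0))+V(t)} .
\end{equation}
The lower bound also holds for every initial distribution that is
stochastically smaller than $\psi_-$, in particular for a start at the wall.
For an arbitrary starting point $x_0<a$,
\begin{equation}\label{start}
 \Bigl\langle\psi_-,\min\Bigl(1,\frac{\varphi_+}{\varphi_+(x_0)}\Bigr)
 \Bigr\rangle
 \le\frac{P(t)}{P_{x_0}(t)}\le
 \Bigl\langle\psi_-,\max\Bigl(1,\frac{\varphi_+}{\varphi_+(x_0)}\Bigr)
 \Bigr\rangle .
\end{equation}
\end{theorem}

\begin{proof}
Let $l$ be finite and let $f$ be a step function with successive values
$c_1,\dots,c_m$ on $[0,t)$.

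\emph{Lower bound.} We raise the force level by level, in the spirit of
rearrangement inequalities for supermodular functions~\cite{Lor}. For
$c\in[c_-,c_+]$ let $P^c$ be the survival probability at time $t$ under the
truncated force $\min(f,c)$. Let $\rho^c$ be the corresponding density and
$S^c$ the backward solution with $\phi=1$. Then
$P^c=\ip{\rho^c(s)}{S^c(s)}$ for every $s$.

The operators $L_c^+$ have a common domain, and $\partial_cL_c^+=\partial_x$.
The $L^2$ operator norm of $\partial_xe^{rL_c^+}$ is $O(r^{-1/2})$. By
Duhamel's formula, $P^c$ is therefore Lipschitz in $c$, and for
$c\notin\{c_1,\dots,c_m\}$
\[
 \frac{dP^c}{dc}=\int_0^t\mathbf 1_{\{f(s)>c\}}\,
 \ip{\rho^c(s)}{\partial_xS^c(s)}\,ds .
\]
The truncated force lies in $[c_-,c]$, and $1/\varphi_c$ is nondecreasing. By
Lemmas~\ref{back} and~\ref{forw}, the pair $\rho^c(s)$, $S^c(s)$ satisfies the
hypotheses of Lemma~\ref{key} for all $s<t$. Hence
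\[
 -\frac{d}{dc}\log P^c\le\kappa'(c)\int_0^t\mathbf 1_{\{f(s)>c\}}\,ds .
\]
We integrate over $c$ from $c_-$ to $c_+$. Since $P^{c_-}=e^{-\kappa_-t}$, the
result is $-\log P(t)\le\Lambda(t)$.

\emph{Upper bound.} Normalize $\ip{\psi_-}{\varphi_c}=1$, so that
$\ip{\psi_+}{\varphi_c}=e^{-\Theta(c)}$. Set $\varphi_{-\infty}=1$ and
$\Theta(-\infty)=0$. With this convention Lemma~\ref{back}(iii) remains true
for $c=-\infty$. Lemma~\ref{ratio}, with $\psi_-\preceq\psi_+$,
$\phi=\varphi_c$ and $h=\varphi_{c'}/\varphi_c$, shows that
$\Theta(c)\le\Theta(c')$ for $c<c'$. In particular $\Theta\ge0$.

Suppose that $\psi_-\preceq\rho\preceq\psi_+$. We apply Lemma~\ref{ratio} with
the same $\phi$ and $h$, comparing $\rho$ with $\psi_-$ if $c'>c$ and with
$\psi_+$ if $c'<c$. In both cases
\begin{equation}\label{jump}
 \ip\rho{\varphi_{c'}}\le\ip\rho{\varphi_c}\,e^{[\Theta(c)-\Theta(c')]_+}.
\end{equation}
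The quantity $\ip{\rho(s)}{\varphi_{f(s)}}$ starts at one, and it decays
exactly at the rate $\kappa(c_k)$ during the $k$th step. By Lemma~\ref{forw}
we may use (\ref{jump}) at each jump of $f$. We use it once more at time $t$,
with $c_{m+1}=-\infty$. This gives
\[
 \log P(t)+\Lambda(t)\le\sum_{k=1}^m[\Theta(c_k)-\Theta(c_{k+1})]_+
 =\Theta(c_1)+\sum_{k=1}^{m-1}[\Theta(c_{k+1})-\Theta(c_k)]_+ .
\]

\emph{Other initial conditions.} By Lemma~\ref{back}, $P_x(t)$ is
nonincreasing in $x$ and $P_x(t)/\varphi_+(x)$ is nondecreasing. The first
property extends the lower bound to stochastically smaller initial
distributions. Together they place $P_x/P_{x_0}$ between $1$ and
$\varphi_+(x)/\varphi_+(x_0)$, which gives (\ref{start}).

\emph{General forces.} The sampled forces $f_k(s)=f(\lfloor ks\rfloor/k)$
converge to $f$ almost everywhere. They have the same initial value, and their
total rise is at most $V(t)$. Lemma~\ref{cont} and the continuity of $\kappa$
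carry all the inequalities over to $f$.

\emph{The half-line.} We first note that $\kappa$ is convex for finite $l$.
Indeed, apply the lower bound to forces that alternate ever faster between two
values in fixed proportions. Use Lemma~\ref{cont} and then let $t\to\infty$.

Now let $l\to-\infty$, and normalize the eigenfunctions $\varphi_c^l$ to have
slope $-1$ at $a$. The eigenvalues stay bounded by (\ref{ray}). Along any
sequence on which they converge, $\varphi_c^l$ converges locally in $C^2$,
being the solution of an initial value problem at $a$. The limit is
nonincreasing, hence positive for $x<a$. By Lemma~\ref{logc},
$0\le w_c^l\le w_c^l(a-1)\le C$ on $[l,a-1]$. Thus $\varphi_c^l$ and its
derivative are bounded by $Ce^{C|x|}$ uniformly in $l$, whereas each weight
$e^{-U_{c'}/D}$ decays faster than any exponential.

The limit is therefore a positive eigenfunction with finite weighted $H^1$
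norm, which identifies it as the principal one. By dominated convergence, the
scalar products in (\ref{theta}) and (\ref{start}) converge to their half-line
values. So do $P_{x_0}(t)$ and $P(t)$, because each path is bounded below on
$[0,t]$. This proves the theorem for step functions on the half-line. The
limiting function $\kappa$ is convex, hence continuous, and sampling again
gives the general case.
\end{proof}

For a nondecreasing force, as in a rupture experiment, (\ref{bounds}) becomes
\[
 1\le P(t)\,e^{\Lambda(t)}\le e^{\Theta(f(t))}
\]
at every loading rate.

\section{Periodic and random driving}\label{s3}

For a force of period $T$ we compare the Floquet escape rate with the averaged
frozen rate,
\[
 \Gamma=-\lim_{t\to\infty}\frac1t\log P(t),\qquad
 \bar\kappa=\frac1T\int_0^T\kappa(f(s))\,ds .
\]
In the notation of~\cite{STH}, $\Gamma=-\mu_1$, and the approximation made
there is $\Gamma\approx\bar\kappa$.

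Under (S) the limit exists. Lemmas~\ref{forw} and~\ref{ratio} give
$P((j+k)T)\le P(jT)P(kT)$ for step functions and finite $l$, and this
inequality persists under the two limits taken above. By (\ref{start}), every
starting point gives the same value of $\Gamma$.

\begin{corollary}\label{per}
Assume \textup{(S)}. For every periodic force and every $D>0$ we have
$\Gamma\le\bar\kappa$. If $f$ rises and falls $n$ times per period, then
\begin{equation}\label{floq}
 0\le\bar\kappa-\Gamma\le\frac nT\,
 \log\frac{\ip{\psi_-}{\varphi_+}\,\ip{\psi_+}{\varphi_-}}
          {\ip{\psi_+}{\varphi_+}\,\ip{\psi_-}{\varphi_-}} .
\end{equation}
For finite $l$ the constant is optimal: for the symmetric square wave between
$c_-$ and $c_+$, the defect $T(\bar\kappa-\Gamma)$ tends to the logarithm in
\textup{(\ref{floq})} as $T\to\infty$.
\end{corollary}

\begin{proof}
The logarithm equals $\Theta_+-\Theta_-$, and
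$V(kT)\le kn(\Theta_+-\Theta_-)$. The inequalities thus follow from
(\ref{bounds}).

For the square wave, $e^{-\Gamma T}$ is the spectral radius of
$e^{TL^+_+/2}e^{TL^+_-/2}$. As $r\to\infty$, the operator
$e^{r(L_c^++\kappa(c))}$ converges in norm to the projection
$\Pi_c=\varphi_c\ip{\psi_c}{\cdot\,}/\ip{\psi_c}{\varphi_c}$. The spectral
radius is continuous at compact operators. Hence $e^{T(\bar\kappa-\Gamma)}$
tends to the nonzero eigenvalue of the rank-one operator $\Pi_+\Pi_-$, which
is $e^{\Theta_+-\Theta_-}$.
\end{proof}

For a fixed waveform with finite $n$, the supremum of $\Gamma$ over all
frequencies is therefore $\bar\kappa$, and it is approached for slow driving.

Doering and Gadoua~\cite{DG} discovered that the mean escape time over a
randomly switching linear barrier has a minimum as a function of the switching
rate. For high barriers this resonant activation is described by a kinetic
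model with frozen rates~\cite{BA}, in which the smallest mean time is the
inverse of the averaged rate. The kinetic model turns out to be an exact
bound, for barriers of any height.

\begin{corollary}\label{rand}
Assume \textup{(S)}. Let $f$ be a stationary random force with values in
$[c_-,c_+]$, independent of the noise and of the initial position. Let the
initial distribution be $\psi_-$ or a stochastically smaller one. Then
\[
 \E\,\tau\ \ge\ \int_0^\infty\E\,e^{-\Lambda(t)}\,dt\ \ge\
 \frac1{\E\,\kappa(f(0))} .
\]
\end{corollary}

\begin{proof}
Apply the lower bound of Theorem~\ref{main} to each realization of $f$,
average, and integrate over $t$. The second inequality is Jensen's.
\end{proof}

This includes periodic driving with a uniformly distributed phase.

\section{Range of validity}\label{s4}

In this section $l$ is finite. We use two elementary bounds that hold for any
potential; compare~\cite{Muc}. With
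$k_c(x,y)=D^{-1}e^{[U_c(y)-U_c(x)]/D}$ and any $z\in(l,a)$,
\begin{equation}\label{hardy}
 \iint_{l<x<z<y<a}k_c\,dx\,dy\ \le\ \frac1{\kappa(c)}\ \le\
 \iint_{l<x<y<a}k_c\,dx\,dy .
\end{equation}
The first follows from (\ref{ray}) with
$\phi(x)=\int_{\max(x,z)}^ae^{U_c/D}\,dy$. The second says that the mean escape
time from $\psi_c$ is at most the mean escape time from the wall.

We now bound the error terms by quadratures. Put
$\sigma(x)=D^{-1}\int_x^ae^{U_+/D}\,dy$ and, for $z\in[l,a)$,
\begin{equation}\label{tstar}
 t_*=\int_l^z\bigl(\sigma(x)-\sigma(z)\bigr)e^{-U_+(x)/D}dx
 +\int_z^a\frac{\bigl(\sigma(z)-\sigma(x)\bigr)\sigma(x)}{\sigma(z)}
 e^{-U_+(x)/D}dx .
\end{equation}
If $z$ is the bottom of the well, the first term is the mean time needed to
relax from the wall. The second is the mean duration of a transition
path~\cite{Hum}.

\begin{proposition}\label{quad}
Assume \textup{(S)} and $\kappa_+t_*<1$. Then
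$\Theta_+\le-\log(1-\kappa_+t_*)$. The same bound holds for
$|\log(P_{x_0}(t)/P(t))|$ whenever $x_0\le z$.
\end{proposition}

\begin{proof}
Normalize $\varphi_+(l)=1$, so that $\varphi_+\le1$. Let $\mathcal T(x)$ be
the mean escape time from $x$ under the constant force $c_+$. Integration of
(\ref{eig}) and of $L^+_+\mathcal T=-1$ gives
$-\varphi_+'\le-\kappa_+\mathcal T'$. Hence
\begin{equation}\label{philow}
 \varphi_+(x)\ge1-\kappa_+\bigl(\mathcal T(l)-\mathcal T(x)\bigr).
\end{equation}
Since $\ip{\psi_+}{\mathcal T}=1/\kappa_+$, it follows that
$\ip{\psi_+}{\varphi_+}\ge1-\kappa_+(\mathcal T(l)-1/\kappa_+)$.

Let $\nu_1=\kappa_+<\nu_2<\dots$ be the eigenvalues of $-L_+^+$. Its Green
function with respect to $e^{-U_+/D}dx$ is $\sigma(\max(x,y))$. Taking the
trace gives $\sum_j1/\nu_j=\mathcal T(l)$. If we add an absorbing condition at
$z$, the new eigenvalues satisfy $\tilde\nu_j\le\nu_{j+1}$ by the min-max
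principle. The trace of the new Green function is (\ref{tstar}). Thus
$\mathcal T(l)-1/\kappa_+\le t_*$, and
\[
 1\ge\ip{\psi_-}{\varphi_+}\ge\ip{\psi_+}{\varphi_+}\ge1-\kappa_+t_* .
\]
This bounds $\Theta_+$. In (\ref{start}) the left side is at least
$\ip{\psi_-}{\varphi_+}$ and the right side is at most $1/\varphi_+(x_0)$. For
$x_0\le z$, (\ref{philow}) gives $\varphi_+(x_0)\ge1-\kappa_+t_*$.
\end{proof}

The error per pulse is thus at most about the peak rate times the time $t_*$.
It does not accumulate over the duration of the pulse. This is a quantitative
form of the cancellation noticed in~\cite{STH}.

\begin{corollary}\label{weak}
Assume \textup{(S)} with finite $l$. Let $f(t)=F(\omega t)$, where $F$ is a
$2\pi$-periodic $C^2$ function with range $[c_-,c_+]$ that rises and falls
$n<\infty$ times per period. Suppose that $U'-c_+$ is positive somewhere and
has only simple zeros. Then, for small $D$ and all $\omega>0$ and $t\ge0$,
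\begin{align*}
 0\le1-\Gamma/\bar\kappa&\le C\,\omega D^{-1/2}\log(1/D),\\
 0\le P(t)-e^{-\Lambda(t)}&\le C\,(\omega D^{-1/2}+\kappa_+)\log(1/D),
\end{align*}
with $C$ independent of $D$, $\omega$ and $t$. If $D\to0$ with
$\bar\kappa\ll\omega\ll\sqrt D/\log(1/D)$, then $\bar\kappa\,\E\tau\to1$.
\end{corollary}

\begin{proof}
Let $z<z'$ be the endpoints of the interval on which $U_+'>0$. The potential
$U_+$ is monotone on each of $[l,z]$, $[z,z']$ and $[z',a]$. Let $d(x)$ be the
distance from $x$ to the zeros of $U_+'$, with $d=1$ if there are none. The
zeros are simple, so for $x,y$ in the same piece
\[
 |U_+(x)-U_+(y)|\ge C^{-1}|x-y|\,\bigl(d(x)+|x-y|\bigr).
\]
In the second term of (\ref{tstar}), bound the fraction by
$\sigma(z)-\sigma(x)$ for $x<z'$ and by $\sigma(x)$ for $x>z'$. Every
integrand is then at most $D^{-1}\int e^{-|U_+(x)-U_+(y)|/D}dy$, with $y$ in
the piece containing $x$. This is at most $C\min(1/d(x),D^{-1/2})$. Hence
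$t_*\le C\log(1/D)$. The rate $\kappa_+$ is exponentially small by
(\ref{hardy}), and Proposition~\ref{quad} gives
$\Theta_+\le C\kappa_+\log(1/D)$.

By (\ref{ray}), $\kappa(c)\ge\kappa_+e^{-(c_+-c)(a-l)/D}$. Moreover,
$F\ge c_+-D$ during a fraction at least $\sqrt D/C$ of the period. Therefore
$\bar\kappa\ge\sqrt D\,\kappa_+/C$, and
\[
 \delta:=\frac{n\Theta_+}{T\bar\kappa}\le C\omega D^{-1/2}\log(1/D).
\]
The first claim now follows from (\ref{floq}). Since
$t/T\le1+\Lambda(t)/(T\bar\kappa)$, Theorem~\ref{main} gives
\begin{equation}\label{unif}
 e^{-\Lambda}\le P\le e^{(2n+1)\Theta_+}e^{-(1-\delta)\Lambda}.
\end{equation}
For $\delta\le1/2$ the second claim follows from (\ref{unif}) and
$P-e^{-\Lambda}\le P\,(\log P+\Lambda)$. For $\delta>1/2$ it is trivial. The
last claim follows by integrating (\ref{unif}), because
$|\Lambda(t)-\bar\kappa t|\le T\bar\kappa\to0$.
\end{proof}

Berglund~\cite{Ber} treats more general modulations and transitions into a
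second well. He obtains the corresponding formula for the mean time for
$\bar\kappa\ll\omega\ll\bar\kappa^{1/4}$ in the symmetric case, and expects
$\omega\ll D$ to suffice as an upper limit. In the present setting
Corollary~\ref{weak} covers that range and extends to
$\omega\ll\sqrt D/\log(1/D)$.

Finally we turn to the necessity of (S). The condition concerns only the
pattern of rises and falls of $b$. It is unchanged by a stretching
$b\mapsto b\circ\eta$, where $\eta$ is a smooth increasing diffeomorphism of
$[l,a]$. No other pattern guarantees the bound, even up to a constant factor.

\begin{theorem}\label{conv}
Let $l$ be finite and suppose that $b$ violates \textup{(S)}. For every $K$
there are a stretching $\eta$, a noise strength $D>0$ and a two-valued
periodic force such that $\Gamma>K\bar\kappa$ for the drift $b\circ\eta$.
Consequently, $\Gamma\le\bar\kappa$ holds for all stretchings of $b$, all $D$
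and all periodic forces if and only if $b$ satisfies \textup{(S)}.
\end{theorem}

\begin{proof}
There are $x_1<x_2<x_3$ such that the values $\beta_i=b(x_i)$ satisfy
$\beta_2>\max(\beta_1,\beta_3)$. By continuity we can arrange that
$\beta_1\ne\beta_3$. Any step function with the successive values
$\beta_1,\beta_2,\beta_3$ is a bounded almost-everywhere limit of stretchings
of $b$, and the integrals in (\ref{hardy}) converge in this limit. We may
therefore estimate these integrals for a step function.

The integrals are invariant under the reflection $b(x)\mapsto b(l+a-x)$, with
$z$ reflected as well, so we may assume $\beta_1>\beta_3$. Multiplying space
and time by a common factor multiplies $D$ by that factor and leaves forces
and ratios of rates unchanged. We may thus take $D=1$ and choose the length of
the interval freely.

Put $\gamma=\beta_1-\beta_3$ and $\gamma'=\beta_2-\beta_1$. Let the three
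steps have lengths $N$, $N$ and $M=\frac{3}{2\gamma}\log N$, with $N$ large,
and let $z_0$ be the left end of the third step. Consider the forces
\[
 c_1=-\beta_1,\qquad c_2=-\beta_1+1/M,\qquad \bar c=-\beta_1+N^{-1/2}.
\]
Then $\bar c=(1-\theta)c_1+\theta c_2$ with $\theta=MN^{-1/2}<1$.

At $c_1$ the potential is flat on the first step. Taking $z$ at its midpoint
gives $\kappa(c_1)\le4N^{-2}$. At $c_2$ we take $z=z_0$ and keep only
$x\in[z_0-1,z_0]$ and $y\in[a-1,a]$. This gives
$\kappa(c_2)\le Ce^{-\gamma M}=CN^{-3/2}$.

At $\bar c$ we have $\int_l^yk_{\bar c}\,dx\le N^{1/2}$ for $y\le z_0$. For
$y>z_0$,
\[
 \int_l^yk_{\bar c}\,dx\le
 e^{\gamma(y-z_0)}\bigl(Ne^{-\gamma'N}+1/\gamma'+1/\gamma\bigr).
\]
Integration over $y$ gives $\kappa(\bar c)\ge N^{-3/2}/C$. For $N$ large and a
sufficiently close stretching we obtain
\begin{equation}\label{gap}
 \frac{\kappa(\bar c)}{(1-\theta)\kappa(c_1)+\theta\kappa(c_2)}
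 \ge\frac{N^{1/2}}{C\log N}>K .
\end{equation}

Fix this drift. Let $f$ equal $c_2$ during the fraction $\theta$ of each
period and $c_1$ otherwise. The denominator in (\ref{gap}) is then
$\bar\kappa$. The wall is the starting point with the largest survival
probability. By the Markov property, $\Gamma\ge-t^{-1}\log P_l(t)$ whenever
$t$ is a multiple of the period.

By (\ref{gap}) we can choose $t$ so large that $-t^{-1}\log P_l(t)$ exceeds
$K\bar\kappa$ under the constant force $\bar c$. By Lemma~\ref{cont} the same
is true under $f$, if its period is $t/j$ with a sufficiently large integer
$j$. Hence $\Gamma>K\bar\kappa$. The equivalence follows from
Corollary~\ref{per}.
\end{proof}

\section{Conclusions}

For one-dimensional overdamped escape over a single barrier, the discrete
model with frozen rates is an exact lower bound on the survival probability of
a system prepared at the lowest force. This holds for any noise strength and
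any bounded uniform force. The error is bounded by overlaps of static
eigenfunctions, so the accuracy of the model for a given protocol can be
certified without solving the time-dependent Fokker-Planck equation.

Within this class of potentials, neither periodic nor stationary random
driving can do better than the averaged frozen rate. With an intermediate well
periodic driving can exceed it by any factor. For dynamics of the form
(\ref{langevin}), a measured Floquet rate above the average of the static rates
therefore shows that some tilt of the potential has an intermediate well.

\end{document}
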